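\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}

\title{\LARGE\bf
An Exact Graph Condition for Generic Global Identifiability
of Strictly Proper Linear Networks With Prescribed Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a linear network is the only explanation of least
order for its own transfer matrix. Each edge carries a strictly
proper rational function of arbitrary positive order, with generic
numerator and denominator coefficients. Suppose every node is excited
or measured and lies on a walk from an excited to a measured node.
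Then no strictly proper network on the same nodes, of any topology,
has the same transfer matrix and a smaller total order. We list all
those of equal total order. They arise by exchanging poles inside
two-node loops of one particular form. This gives a necessary and
sufficient graph condition for generic global identifiability at
prescribed orders, and a formula for the number of solutions.
For example, a complete graph on at least three nodes is identifiable
when one node is excited and the others are measured. We also prove
that generic local identifiability at one frequency implies generic
global identifiability at all prescribed positive orders, both for
strictly proper and for proper edges. The recent counterexamples to
the implication at one frequency therefore do not persist in these
coefficient families.
\end{abstract}

\begin{keywords}
Dynamic networks, identifiability, model order, network topology.
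\end{keywords}

\section{Introduction}\label{sec:intro}

The edges of a linear network carry transfer functions, called
modules. An experiment that excites some nodes and measures some
nodes reveals one transfer matrix. The network is identifiable if
this matrix determines the modules.

Most identifiability conditions treat the module values at one
frequency as the unknowns \cite{HGB19,LH20}, or let the modules be
rational functions of unrestricted order \cite{HMA26}. Every node
must then be excited or measured \cite{BGH19}, but much more is
needed. A node with \(k\) incoming edges requires at least \(k\)
excited nodes \cite{CSLV23}. Even the rank test of Legat and
Hendrickx \cite{LH20}, which decides local uniqueness, does not
ensure global uniqueness. Hansson \cite{H26a} found networks that
pass the test and have two solutions. A second version of that work
gives stable and strictly proper pairs \cite{H26b}. As noted in
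\cite{H26a}, such examples do not decide what happens for generic
numerator and denominator coefficients at prescribed orders.

Models fitted to data usually have finite order, and lower orders
are preferred. This suggests a question about any such ambiguity.
Can the second network be as simple as the true one? More generally,
which networks, of any topology, explain the transfer matrix with
the least total order?

It has long been known that order information can replace excitation
in a feedback loop \cite{SGL75}. Its usefulness for networks is noted
in \cite{W18,H26b}, and it is used for diffusively coupled networks
in \cite{KV23}. In the other direction, a transfer matrix does not
determine the topology without prior information \cite{GW08}.
Minimality of a state realization does not supply this information
when the way the inputs enter is unknown \cite{HEGSW08}. We know of
no earlier characterization for general graphs with partial
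excitation, partial measurement, and prescribed orders.

This paper answers the question for generic strictly proper modules
of arbitrary positive orders. We assume that every node is excited or
measured and lies on a walk from an excited to a measured node.
Apart from isolated nodes, both assumptions are necessary for
identifiability. The true network then has least total order. Other
networks of that order exist only if some edge is both the sole edge
leaving an unmeasured node and the sole edge entering an unexcited
node, and we describe all of them. An exact condition for generic
global identifiability follows. It involves no rank test and no count
of disjoint paths. For proper modules this condition is insufficient,
but the rank test of \cite{LH20} becomes sufficient for generic global
identifiability at all positive orders.

The proof compares tangent spaces at two generic points with the same
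image, a device familiar from global rigidity \cite{C05}. Here the
tangent space first reveals the modules that lead from measured to
excited nodes. Its behavior under multiplication by the frequency
variable then determines the other modules.

Section~\ref{sec:setting} defines the coefficient families.
Section~\ref{sec:variations} studies their tangent spaces, and
Section~\ref{sec:compare} compares two networks with equal transfer
matrices. Section~\ref{sec:main} proves the main results and gives
examples. Section~\ref{sec:conclusion} treats proper modules.

\section{Network Description and Identifiability}\label{sec:setting}

Fix nodes \(1,\ldots,n\), a set \(\mathcal B\) of excited nodes, and
a set \(\mathcal C\) of measured nodes. These are the same for all
networks being compared. Let \(B\) consist of the columns of the
identity matrix indexed by \(\mathcal B\), and \(C\) of its rows
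indexed by \(\mathcal C\). Write \(\one_i\) for the unit vector
belonging to node \(i\), with size given by the context, and
\(\one_{ij}=\one_i\one_j^T\).

A \emph{network} is an \(n\times n\) matrix \(G\) with zero diagonal
whose entries \(g_{ij}\) are complex rational functions of a frequency
variable \(\lambda\). The module \(g_{ij}\) belongs to the edge
\((i,j)\), also written \(j\to i\). The equations \(w=Gw+Br\) and
\(y=Cw\) give the transfer matrix
\begin{equation}\label{eq:Phi}
 \Phi(G)=CTB,\qquad T=(I-G)^{-1}.
\end{equation}
Two networks are \emph{compatible} if their transfer matrices are
equal as rational functions.

A module is proper if it is finite at \(\lambda=\infty\), and strictly
proper if it vanishes there. Its \emph{order} is the degree of its
denominator in lowest terms, so a zero module has order zero. The
\emph{total order} of a network is the sum of its module orders.

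\subsection{Coefficient families}

Let \(E\) be a set of \(m\) edges, and prescribe an integer
\(d_e\ge1\) for each \(e\in E\). Put \(d_e=0\) for \(e\notin E\), and
\(N=\sum_e d_e\). Consider the networks that vanish outside \(E\) and
have
\begin{equation}\label{eq:module}
 g_e=\nu_e/q_e,\qquad q_e\text{ monic of degree }d_e.
\end{equation}
The \emph{strictly proper family} \(\mathcal S\) has
\(\deg\nu_e<d_e\). Its coefficients range over \(\mathbb C^{2N}\).
The \emph{proper family} \(\mathcal P\) has \(\deg\nu_e\le d_e\) and
\(\det(I-G(\infty))\ne0\). It has \(2N+m\) coefficients. In both
families all coefficients are independent unknowns. We use the same
letter for a coefficient vector and its network.

A property is \emph{generic} in a family if it holds outside the zero
set of a nonzero polynomial in the coefficients. That set has zero
volume among the complex coefficients and among the real ones. A
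family is \emph{generically globally identifiable} if a generic
member is compatible with no other member.

For comparison, the formulation at one frequency replaces the modules
by a vector \(\theta\in\mathbb C^m\) of constants. We write
\(\Phi(\theta)\) for the resulting matrix \eqref{eq:Phi}. The edge set
is \emph{generically locally identifiable at one frequency} if the
Jacobian of \(\theta\mapsto\Phi(\theta)\) has generic rank \(m\)
\cite{LH20}.

\subsection{Types of nodes and edges}

Call \(E\) \emph{covered} if every node is excited or measured, can be
reached from an excited node, and can reach a measured node. Paths of
length zero are allowed. The nodes then split into
\[
 U=\mathcal B\setminus\mathcal C,\qquad
 V=\mathcal C\setminus\mathcal B,\qquad
 W=\mathcal B\cap\mathcal C.
\]
Each edge has exactly one of the following types.
\begin{center}
\begin{tabular}{lcc}
 Type & Starts in & Ends in\\\hline
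 cross & \(U\) & \(V\)\\
 input-side & \(U\) & \(\mathcal B\)\\
 output-side & \(\mathcal C\) & \(V\)\\
 return & \(\mathcal C\) & \(\mathcal B\)
\end{tabular}
\end{center}
The last name is taken from \cite{H26b}, where return edges are used
to create ambiguity. A shortest path from \(\mathcal B\) to a node, or
from a node to \(\mathcal C\), contains no return edge. Deleting
return edges therefore leaves \(E\) covered.

A cross edge \(u\to v\) is \emph{private} if no other edge leaves
\(u\) and no other edge enters \(v\). Different private edges have no
node in common. Adding or deleting return edges does not change which
edges are private.

Transposing \(G\) and exchanging \(\mathcal B\) with \(\mathcal C\)
transposes \(\Phi\); see \cite{CSLV22}. We refer to this symmetry as
\emph{duality}. It exchanges \(U\) with \(V\), and input-side edges
with output-side edges.

\section{Variations of the Transfer Matrix}\label{sec:variations}

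Let \(\mathcal T\) be the space of matrices \(H\) that vanish outside
\(E\) and have entries
\[
 h_e=\pi_e/q_e^2,\qquad \deg\pi_e<2d_e,
\]
with polynomial \(\pi_e\). Define \(\mathcal T^+\) in the same way
with \(\deg\pi_e\le2d_e\). Thus
\(\mathcal T^+=\mathcal T+\lambda\mathcal T\). A coefficient variation
changes \(g_e\) by \((q_e\,\delta\nu_e-\nu_e\,\delta q_e)/q_e^2\).
When each \(\nu_e\) is coprime to \(q_e\), this identifies
\(\mathcal T\) with the tangent space of \(\mathcal S\), and
\(\mathcal T^+\) with that of \(\mathcal P\). The derivative of
\(\Phi\) is
\begin{equation}\label{eq:D}
 D_G(H)=CTHTB.
\end{equation}
We use \eqref{eq:D} for every rational matrix \(H\).

In the rest of this section, \(E\) is covered and
\(G\in\mathcal S\). Define columns \(c_i\), with entries indexed by
\(\mathcal C\), and rows \(b_j\), with entries indexed by
\(\mathcal B\), by
\begin{equation}\label{eq:cb}
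\begin{aligned}
 c_i&=\one_i\ \ (i\in\mathcal C),&
 c_u&=\textstyle\sum_z g_{zu}c_z\ \ (u\in U),\\
 b_j&=\one_j^T\ \ (j\in\mathcal B),&
 b_v&=\textstyle\sum_z g_{vz}b_z\ \ (v\in V).
\end{aligned}
\end{equation}
Strict properness makes the solution unique. No return module occurs
in \eqref{eq:cb}. The columns of \(CT\) and the rows of \(TB\) obey
the same recursions on \(U\) and \(V\). Hence
\begin{equation}\label{eq:L}
\begin{split}
 D_G(H)&=(CTC^T)\,L_G(H)\,(B^TTB),\\
 L_G(H)&=\textstyle\sum_{i,j}h_{ij}c_ib_j.
\end{split}
\end{equation}
The outer factors tend to identity matrices as \(\lambda\to\infty\).
Thus \(D_G\) and \(L_G\) have the same kernel.

Multiply \(L_G\) by the monic polynomial
\(\det(I-G_{UU})\det(I-G_{VV})\prod_eq_e^4\), where the subscripts
select principal submatrices. As a linear function of the coefficients
of the \(\pi_e\), the result is represented by a finite matrix whose
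entries are polynomials in the coefficients of \(G\). Injectivity at
one point of \(\mathcal S\) therefore implies injectivity nearby and
generically. That point may have zero numerators.

\subsection{A test network}

Call a node an \emph{anchor} if it belongs to \(W\) or to a cross
edge. For each \(u\in U\) that is not an anchor, select the first edge
\(u\to u^+\) of a shortest path to \(\mathcal C\). This is an
input-side edge. For each \(v\in V\) that is not an anchor, select the
last edge of a shortest path from \(\mathcal B\). This is an
output-side edge. Call the selected edges \emph{links}. Following
input-side links from an excited node leads to an anchor, and the
number of steps is the \emph{depth} of the node. Links and cross edges
are \emph{active}. All other edges of \(E\) are \emph{inactive}.

Define \(G^0\in\mathcal S\) by setting the inactive numerators to
zero and choosing all other coefficients algebraically independent
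over \(\mathbb Q\). We use two properties of this choice.

\emph{Independence:} The roots of \(q_e\) are simple, and each is
transcendental over the field generated by the coefficients of the
other edges. In particular, different denominators have different
roots, and no active numerator vanishes at a root of any denominator.

\emph{Products:} At \(G^0\), all \(c_i\) and \(b_j\) are nonzero.
A nonzero entry \((c_i)_y\) is the product of the modules along one
path from \(i\) to \(y\), consisting of input-side links followed by
at most one cross edge. Dually, a nonzero entry \((b_j)_s\) is the
product along one path from \(s\) to \(j\), consisting of at most one
cross edge followed by output-side links. No poles cancel in these
products.

Let \(\mathcal T^\sharp\) consist of those \(H\in\mathcal T^+\) whose
entries on return edges are strictly proper. It contains
\(\mathcal T\), and it equals \(\mathcal T^+\) if there are no return
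edges.

\begin{lemma}\label{lem:injective}
If \(E\) is covered, then \(D_G\) is injective on
\(\mathcal T^\sharp\) for \(G=G^0\) and for generic
\(G\in\mathcal S\).
\end{lemma}

\begin{proof}
It suffices to treat \(G^0\). Suppose \(L_{G^0}(H)=0\). Let \((i,j)\)
be inactive. At a root of \(q_{ij}\), the matrix \(c_ib_j\) is finite
and nonzero, and all other terms of \eqref{eq:L} are finite. Hence
\(h_{ij}\) has no poles and is constant. On return edges it is zero.

Fix \(j\in U\). Column \(j\) of the equation has the form
\[
 \sum_{i\in\mathcal B}h_{ij}c_i+\zeta=0.
\]
Here \(\zeta\) collects the cross and output-side edges, and it is
finite at the poles of all input-side links. Suppose some coefficient
\(h_{ij}\) in the sum is nonzero, and choose such an \(i\) of greatest
depth.

The only coefficient that can be nonconstant is \(h_{j^+j}\), if
\(j\) has a link. In that event its poles must be cancelled by a term
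\(h_{i'j}c_{i'}\) for which the links from \(i'\) pass through \(j\).
Then \(i\) is deeper than \(j^+\). So \(h_{ij}\) is a nonzero constant
in every case. If \(i\) were not an anchor, \(h_{ij}c_i\) would be the
only term with the poles of the link \(i\to i^+\), by maximal depth
and \(i\ne j\). Hence \(i\) has depth zero. This also excludes a
nonconstant \(h_{j^+j}\).

Thus the input-side entries of \(H\) are constants and vanish unless
the edge ends at an anchor. Dually, the output-side entries are
constants and vanish unless the edge starts at an anchor.

Consider an input-side edge \(j\to i\) ending at an anchor. If
\(i\in W\), entry \((i,j)\) of the equation reads \(h_{ij}=0\).
Otherwise there is a cross edge \(i\to y\). Entry \((y,j)\) reads
\[
 \sum_{k\in U}g_{yk}h_{kj}+\sum_{k\in V}h_{yk}g_{kj}+h_{yj}=0.
\]
Since \(i\ne j\), only the term \(g_{yi}h_{ij}\) can have the poles of
\(g_{yi}\), so again \(h_{ij}=0\). By duality the output-side entries
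vanish too. Each cross edge now contributes to a different entry of
\(L_{G^0}(H)\), and therefore \(H=0\).
\end{proof}

\subsection{Recognizing the poles of return modules}

\begin{lemma}\label{lem:return}
Suppose \(E\) is covered and every private edge has order one. The
following holds for generic \(G\in\mathcal S\). If
\(u\in\mathcal B\), \(v\in\mathcal C\), \(u\ne v\),
\(p\in\mathbb C\), and
\[
 D_G\big(\one_{uv}/(\lambda-p)\big)\in D_G(\mathcal T),
\]
then \((u,v)\in E\) and \(p\) is a pole of \(g_{uv}\).
\end{lemma}

\begin{proof}
Fix \(u,v\). We reduce the claim to one equation, solve it at
\(G^0\), and then treat two remaining cases.

\emph{Reduction:}
Suppose \(L_G(H+\one_{uv}/(\lambda-p))=0\) with
\(H\in\mathcal T\), where \(p\) is not a pole of \(g_{uv}\). The
vectors \eqref{eq:cb} do not depend on \(g_{uv}\). If \((u,v)\in E\)
and \(G\) is generic, then at the roots of \(q_{uv}\) the matrix
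\(c_ub_v\) is nonzero and only the term with \(h_{uv}\) can have a
pole. Hence \(h_{uv}=0\).

Let \(\mathcal T'=\{H\in\mathcal T:h_{uv}=0\}\). We must show that,
for generic \(G\), the equation
\begin{equation}\label{eq:star}
 L_G(H+\one_{uv}/\ell)=0,\qquad H\in\mathcal T',
\end{equation}
has no solution with \(\ell\) a polynomial of degree one. The set of
\(G\) admitting a solution is constructible by Chevalley's theorem
\cite[Ex.~II.3.19]{Ha77}. It is therefore either dense in the usual
topology or contained in a proper algebraic set. So it is enough to
find a nonempty open set of \(G\) without a solution.

We also allow \(\ell\) to be a nonzero constant. Up to scaling,
\(\ell\) then ranges over a compact set. Call \((G,\ell)\)
\emph{regular} if
\((H,t)\mapsto L_G(H+t\one_{uv}/\ell)\) is injective on
\(\mathcal T'\times\mathbb C\). Clearing denominators shows that
regularity is an open condition. By compactness, if \((G,\ell)\) is
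regular for all \(\ell\), the same holds for all networks near \(G\).

\emph{Solutions at the test network:}
By Lemma~\ref{lem:injective}, \((G^0,\ell)\) is regular unless
\eqref{eq:star} has a solution at \(G^0\). Consider such a solution.
At a root of an inactive \(q_e\), only \(h_e\) and \(1/\ell\) can have
a pole. Hence all inactive entries of \(H\) vanish, with one possible
exception. If a root \(p\) of \(\ell\) is a root of \(q_{ij}\) for an
inactive edge \((i,j)\ne(u,v)\), then
\begin{equation}\label{eq:gamma}
 h_{ij}=-\gamma/\ell,\qquad
 (c_ub_v)(p)=\gamma\,(c_ib_j)(p)
\end{equation}
for a constant \(\gamma\ne0\). If there is no such edge, put
\(\gamma=0\).

If \(k\in U\) is not an anchor, only edges leaving \(k\) contribute to
column \(k\) of \eqref{eq:star}. The edge \((i,j)\) is not among them,
since its pole at \(p\) could not cancel there. Thus
\(h_{k^+k}=0\). By duality \(H\) vanishes on all links, and
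\begin{equation}\label{eq:cross}
 \frac{c_ub_v-\gamma c_ib_j}{\ell}
 =-\sum_{\text{cross edges }(y,s)}h_{ys}\one_y\one_s^T.
\end{equation}
Take any nonzero entry \((y,s)\) of \(c_ub_v\). It is the product
\(M\) of the modules along a path from \(u\) to \(y\) and a path from
\(s\) to \(v\). Call an active edge \emph{foreign} unless it is a
cross edge \(s\to y\). Entry \((y,s)\) on the right of
\eqref{eq:cross} is finite at the poles of all foreign edges.

Suppose \(\gamma\ne0\). By \eqref{eq:gamma}, entry \((y,s)\) of
\(c_ib_j\) is a similar nonzero product \(M'\). Assign the vector
\(\one_b-\one_a\) to a factor with edge \(a\to b\). These vectors sum
to \(\one_y-\one_u+\one_v-\one_s\) for \(M\), and to
\(\one_y-\one_i+\one_j-\one_s\) for \(M'\). The sums differ, so the
lists of factors differ and \(M/M'\) is nonconstant.

At least one factor of \(M\) or \(M'\) is foreign. Otherwise
\(s\to y\) would be a cross edge and \(u,v,i,j\in\{s,y\}\). One of the
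distinct pairs \((u,v),(i,j)\) would then equal \((y,s)\). This is
impossible because \(u\) is excited and \((i,j)\) is inactive.

Let \(p'\) be a pole of a foreign factor. If that factor has different
multiplicities in \(M\) and \(M'\), then \(M-\gamma M'\) has a pole at
\(p'\). If the multiplicities agree, \(M/M'\) is finite at \(p'\). By
independence its value there differs from its value \(\gamma\) at
\(p\), so \(M-\gamma M'\) again has a pole. Both cases contradict
\eqref{eq:cross}.

Hence \(\gamma=0\). Now \eqref{eq:cross} shows that \(s\to y\) is a
cross edge and that \(M\) has no foreign factor. Since
\(u\in\mathcal B\) and \(v\in\mathcal C\), we have \(u\ne y\) and
\(v\ne s\), so both paths consist of this edge. Thus
\((y,s)=(v,u)\) for every nonzero entry of \(c_ub_v\). It follows
that \(u\to v\) is the only cross edge leaving \(u\) and the only
cross edge entering \(v\). Write \(x=g_{vu}\). The remaining equation
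\(h_{vu}=-x^2/\ell\) requires \(\ell\) to divide \(\nu_{vu}\).

The lemma is therefore proved unless \(u\to v\) is such a cross edge.
Assume that it is, and call \(\ell\) \emph{exceptional} if it divides
\(\nu_{vu}\) at \(G^0\). Up to scaling there are finitely many
exceptional \(\ell\), including \(\ell=1\). For all others,
\((G^0,\ell)\) is regular. Enlarge \(\mathcal T'\) to
\(\mathcal T'_\ell\) by allowing
\[
 h_{vu}=\pi/(q_{vu}^2\ell),\qquad\deg\pi\le2d_{vu}.
\]
This space contains \(x^2\one_{vu}/\ell\).

\emph{The edge \(u\to v\) is private:}
Its order is one, so only constant \(\ell\) are exceptional. Since
\(\mathcal T'_1\subseteq\mathcal T^\sharp\),
Lemma~\ref{lem:injective} makes \(L_G\) injective on
\(\mathcal T'_\ell\) for \((G,\ell)\) near \((G^0,1)\). For every
\(G\) we have \(c_ub_v=x^2c_vb_u\). Thus \eqref{eq:star} becomes
\(L_G(H+x^2\one_{vu}/\ell)=0\), which gives \(h_{vu}=-x^2/\ell\).
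Then \(\ell\) divides the nonzero constant \(\nu_{vu}^2\) and cannot
have degree one. Outside this neighborhood of \(\ell=1\), compactness
gives regularity for all \(G\) near \(G^0\). This provides the
required open set.

\emph{The edge \(u\to v\) is not private:}
By duality we may assume that another edge \(u\to z\) exists. It is an
inactive input-side edge. Put
\(G^\varepsilon=G^0+\varepsilon\one_{zu}/q_{zu}\). At this network,
\(c_u=xc_v+\varepsilon c_z/q_{zu}\) and \(b_v=xb_u\). Hence
\begin{equation}\label{eq:perturb}
 L_{G^\varepsilon}\Big(H+\frac{t\one_{uv}}{\ell}\Big)
 =L_{G^\varepsilon}\Big(H'+\frac{t'x\one_{zu}}{q_{zu}\ell}\Big),
\end{equation}
where \(H'=H+tx^2\one_{vu}/\ell\) and \(t'=\varepsilon t\).
We claim that the right side is injective in
\((H',t')\in\mathcal T'_\ell\times\mathbb C\) when \(\varepsilon=0\)
and \(\ell\) is exceptional.

Suppose it vanishes. The arguments above show that \(H'\) vanishes on
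the inactive edges other than \(u\to z\), and then on all links. If
\(t'=0\), the pole argument also gives \(h'_{zu}=0\), and so
\(H'=0\). Otherwise scale to \(t'=1\). Column \(u\) reads
\[
 \phi\,c_z=-h'_{vu}\one_v,\qquad
 \phi=h'_{zu}+\frac{x}{q_{zu}\ell}.
\]
The function \(\phi\) is nonzero because it has the poles of \(x\).
So \((c_z)_v\ne0\). The corresponding path ends with \(u\to v\), and
it begins with a link because \(z\ne u\). Thus \(\phi\) vanishes at
the poles of that link. The same equation shows that \(\phi\) is
finite at the roots of \(q_{zu}\). Hence \(\phi\) equals
\(x/(q_{zu}\ell)\) minus its partial fractions at those roots. Its
zeros are therefore algebraic over the coefficients of the edges
\(u\to v\) and \(u\to z\). This contradicts independence and proves
the claim.

The injectivity persists for small \(\varepsilon\) and for \(\ell\)
near an exceptional value. For \(\varepsilon\ne0\),
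\eqref{eq:perturb} then makes \((G^\varepsilon,\ell)\) regular.
Compactness covers the remaining \(\ell\). Thus, for small
\(\varepsilon\ne0\), the pair \((G^\varepsilon,\ell)\) is regular for
all \(\ell\), as required.
\end{proof}

\section{Comparing Compatible Networks}\label{sec:compare}

Consider two coefficient families, possibly with different edges and
orders. Tildes mark objects of the second family. A \emph{branch} is a
holomorphic map \(\psi\) from a nonempty connected open subset of the
first family into the second, with \(\Phi(\psi(G))=\Phi(G)\). It is
\emph{invertible} if it is biholomorphic onto an open set.

\begin{lemma}\label{lem:branch}
For generic \(G\) in the first family, every compatible \(\wt G\) in
the second equals \(\psi(G)\) for a branch defined near \(G\).
\end{lemma}

\begin{proof}
The compatible pairs form an algebraic set. Partition it into finitely
many smooth irreducible locally closed varieties. By generic
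smoothness \cite[Cor.~III.10.7]{Ha77}, the projection of each to the
first family is a submersion at all points above a generic \(G\). A
submersion has a local holomorphic section through each point.
\end{proof}

A polynomial identity between the coefficients of \(G\) and
\(\psi(G)\) holds on the whole domain once it holds on a nonempty open
subset. When proving such an identity for an invertible branch, we may
therefore shrink the domain and assume that both \(G\) and \(\psi(G)\)
are generic.

The next lemma shows that, under an injectivity condition, a branch
applies one fixed rational map to the module values at every
frequency. We identify \(G(\lambda)\) with the vector of its modules.
For \(t\in\mathbb C^n\) and \(e=(i,j)\), write \(t_e=t_i-t_j\).

\begin{lemma}\label{lem:static}
Let \(\psi\) be an invertible branch between two strictly proper
families or two proper families. Suppose that in each family \(D_G\)
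is generically injective on \(\mathcal X+\lambda\mathcal X\), where
\(\mathcal X\) is the tangent space. Then \(\wt m=m\), and on a
nonempty open set
\begin{equation}\label{eq:sigma}
 \psi(G)(\lambda)=\sigma(G(\lambda))
\end{equation}
for a rational map \(\sigma\) of \(\mathbb C^m\) with nonzero Jacobian
determinant. It satisfies \(\Phi(\sigma(\theta))=\Phi(\theta)\) and
\begin{equation}\label{eq:euler}
 \sum_{f\in E}t_f\theta_f\frac{\partial\sigma_e}{\partial\theta_f}
 =t_e\sigma_e\qquad(e\in\wt E,\ t\in\mathbb C^n).
\end{equation}
Write \(\sigma_e=P_e/Q_e\) in lowest terms, and let \(k_{ef}\) be the
larger of the degrees of \(P_e\) and \(Q_e\) in \(\theta_f\). For
generic \(G\), the polynomials
\begin{equation}\label{eq:hats}
 \widehat P_e=P_e(G)\prod_fq_f^{k_{ef}},\quad
 \widehat Q_e=Q_e(G)\prod_fq_f^{k_{ef}}
\end{equation}
in \(\lambda\) are coprime.
\end{lemma}

\begin{proof}
\emph{Dependence on module values:}
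Put \(\wt G=\psi(G)\), and let \(J:\mathcal X\to\wt{\mathcal X}\) be
the derivative of \(\psi\). Then \(D_{\wt G}(JH)=D_G(H)\). Let
\(\mu\in\mathbb C\) be a pole of neither network. If
\(H\in\mathcal X\) vanishes at \(\mu\), then
\(K=H/(\lambda-\mu)\) belongs to \(\mathcal X\), and
\[
 D_{\wt G}\big(JH-(\lambda-\mu)JK\big)=0.
\]
Injectivity gives \(JH=(\lambda-\mu)JK\), so \(JH\) vanishes at
\(\mu\). The same argument applies to \(J^{-1}\). Evaluation at
\(\mu\) maps the two tangent spaces onto \(\mathbb C^m\) and
\(\mathbb C^{\wt m}\). Hence \(m=\wt m\).

The matrix \(\dot G=dG/d\lambda\) belongs to \(\mathcal X\), and
\(D_G(\dot G)=d\Phi/d\lambda\). Therefore
\(J\dot G=d\wt G/d\lambda\). Consider the two submersions
\[
 (G,\mu)\mapsto G(\mu),\qquad (G,\mu)\mapsto\psi(G)(\mu).
\]
Their derivatives send \((H,\tau)\) to the values at \(\mu\) of
\(H+\tau\dot G\) and \(J(H+\tau\dot G)\). They have the same kernel,
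so the submersions have the same local fibers. This gives
\eqref{eq:sigma} for \(\lambda\) near some \(\mu_0\), with \(\sigma\)
biholomorphic on a polydisc \(\Delta\subset\mathbb C^m\). Compatibility
gives \(\Phi\circ\sigma=\Phi\).

For \(\Lambda=\diag(t)\), the matrix \(\Lambda G-G\Lambda\) belongs to
\(\mathcal X\) and has entries \(t_eg_e\). Its image under \(D_G\) is
\[
 C(\Lambda T-T\Lambda)B=(C\Lambda C^T)\Phi-\Phi(B^T\Lambda B).
\]
This depends only on \(\Phi\), so \(J\) maps \(\Lambda G-G\Lambda\) to
\(\Lambda\wt G-\wt G\Lambda\). Evaluation gives \eqref{eq:euler}.

\emph{Rationality:}
For this step, normalize the denominators by \(q_f(\mu_0)=1\) instead
of making them monic, and allow their leading coefficients to vanish.
The coefficient vectors with \(G(\mu_0)\in\Delta\) then form a convex
open set \(\mathcal N\). The Taylor coefficients \(a_k\) of
\(\sigma_e(G(\lambda))\) at \(\mu_0\) are holomorphic on
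\(\mathcal N\).

By Kronecker's theorem \cite[Ch.~XV]{G59}, a power series is rational
exactly when its Hankel matrix \((a_{k+l})_{k,l\ge0}\) has finite
rank. The rank is at most \(d+1\) if numerator and denominator have
degree at most \(d\). By \eqref{eq:sigma}, all minors of size
\(\wt d_e+2\) vanish on an open subset of \(\mathcal N\), and hence on
all of it. So \(\sigma_e(G(\lambda))\) is rational throughout
\(\mathcal N\).

This set contains the networks with one module equal to
\(\theta_f/(1+\lambda-\mu_0)\) and all others equal to the remaining
entries of \(\theta\in\Delta\). Thus \(\sigma_e\) is rational in each
variable when the others are fixed. A holomorphic function on a
polydisc with this property is rational \cite[Ch.~IX]{BM48}.

\emph{Coprimeness:}
Regard \eqref{eq:hats} as polynomials in the \(2m\) quantities
\(\nu_f,q_f\). They have no common factor, because \(P_e,Q_e\) are
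coprime and no \(q_f\) divides both, by the choice of \(k_{ef}\).
Their common zeros thus have codimension at least two. For each
\(\mu\), the values \(\nu_f(\mu),q_f(\mu)\) form a surjective affine
function of the coefficients of \(G\). The pairs \((G,\mu)\) giving a
common zero therefore also have codimension at least two. Forgetting
\(\mu\) leaves codimension at least one.
\end{proof}

\begin{lemma}\label{lem:scale}
Let \(E\) be covered. If multiplying each \(\theta_e\) by a constant
\(\kappa_e\) leaves the rational map \(\Phi(\theta)\) unchanged, then
every \(\kappa_e\) equals one.
\end{lemma}

\begin{proof}
Each entry of the power series of \(\Phi\) at \(\theta=0\) is a sum
over walks from an excited to a measured node, with positive
coefficients. The product of the \(\kappa_e\) along every such walk is
therefore one. Extend a given edge \(j\to i\) to such a walk. If \(j\)
is excited, take the part before \(j\) to be empty. Otherwise \(j\) is
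measured, and that part has product one. The part after \(i\) is
treated in the same way. Hence \(\kappa_{ij}=1\).
\end{proof}

\begin{proposition}\label{prop:rigid}
Suppose two strictly proper families have covered edge sets and all
their private edges have order one. Then every invertible branch
between them satisfies \(\psi(G)=G\).
\end{proposition}

\begin{proof}
Put \(\wt G=\psi(G)\), with both networks generic. Since \(\psi\) is
invertible, \(D_G(\mathcal T)=D_{\wt G}(\wt{\mathcal T})\).

\emph{The return modules agree:}
Let \(\rho/(\lambda-p)\) be a term in the partial fraction expansion
of a return module \(g_{uv}\). Poles and residues are local
coordinates on \(\mathcal S\). The matrices
\(H_k=\one_{uv}/(\lambda-p)^k\), \(k=1,2\), belong to
\(\mathcal T\). Since \(u\) is excited and \(v\) is measured,
\(D_G(\one_{uv})\) is the product of column \(u\) and row \(v\) of
\(\Phi\). Hence
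\begin{equation}\label{eq:same}
 D_{\wt G}(H_k)=D_G(H_k)\in D_{\wt G}(\wt{\mathcal T}).
\end{equation}
By Lemma~\ref{lem:return}, \(p\) is a pole of \(\wt g_{uv}\). Let
\(\wt\rho\) be its residue there.

This holds for all nearby \(G\), so \(\psi\) preserves the coordinate
\(p\). Moreover, \(H_2\in\wt{\mathcal T}\). By \eqref{eq:same} and
Lemma~\ref{lem:injective}, the derivative of \(\psi\) maps \(H_2\) to
itself. This variation moves \(p\) at rate \(1/\rho\) in \(G\) and at
rate \(1/\wt\rho\) in \(\wt G\). Hence \(\rho=\wt\rho\). Exchanging
the two families shows that all return modules agree.

\emph{Removing the return modules:}
Write \(G=G^\circ+BYC\), where \(Y\) contains the return modules. Then
\[
 \Phi(G^\circ)=\Phi(G)\big(I+Y\Phi(G)\big)^{-1}.
\]
For fixed \(Y\), the map \(\psi\) thus gives an invertible branch
between the two families with their return edges deleted. These edge
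sets are still covered. We may therefore assume that neither family
has return edges.

\emph{Counting orders:}
Now \(\mathcal T^\sharp=\mathcal T+\lambda\mathcal T\), so
Lemmas~\ref{lem:injective} and~\ref{lem:static} apply. We have
\(\wt m=m\), and \(\wt N=N\) by dimension. Let \(o(P)\) be the least
total degree of a monomial in \(P\). The limits of \(\lambda g_f\) at
infinity are generic, so
\[
 \deg\widehat P_e=\textstyle\sum_fk_{ef}d_f-o(P_e),
\]
and likewise for \(\widehat Q_e\). By coprimeness these degrees are
\(\wt d_e-1\) and \(\wt d_e\). Thus \(o(Q_e)=o(P_e)-1\) and
\begin{equation}\label{eq:count}
 \wt d_e-1=\sum_fk_{ef}(d_f-1)+\Big(\sum_fk_{ef}-o(P_e)\Big).
\end{equation}
Sum over \(e\). The left side gives \(N-m\). The Jacobian of
\(\sigma\) is nonsingular, so \(\sum_ek_{ef}\ge1\) for each \(f\), and
the first term on the right gives at least \(N-m\). Each bracket is
nonnegative, so each is zero.

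Consequently \(P_e\) is a constant multiple of
\(\prod_f\theta_f^{k_{ef}}\). Every monomial of \(Q_e\) divides this
product and has total degree at most one less. Therefore
\[
 1/\sigma_e=\alpha_e+\textstyle\sum_f\beta_{ef}/\theta_f
\]
with constant coefficients. Equation~\eqref{eq:euler} now gives
\(t_e\alpha_e=0\) and \((t_e-t_f)\beta_{ef}=0\) for all \(t\).
Distinct edges give distinct nonzero linear functions \(t_e\). Hence
\(\wt E=E\) and \(\sigma_e=\kappa_e\theta_e\).
Lemma~\ref{lem:scale} completes the proof.
\end{proof}

\section{Networks of Least Total Order}\label{sec:main}

We first describe an ambiguity that preserves total order. Let
\(u\to v\) be private. The equations at its two nodes are
\[
 w_u=\xi+g_{uv}w_v,\qquad w_v=g_{vu}w_u,
\]
where \(\xi\) collects the excitation and all other signals entering
\(u\). The signal \(w_u\) is not measured and enters no other
equation. Eliminating it gives \(\omega w_v=\xi\), where
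\(\omega=1/g_{vu}-g_{uv}\). Thus \(\Phi\) depends on these two modules
only through \(\omega\). For generic \(G\in\mathcal S\),
\begin{equation}\label{eq:omega}
\begin{split}
 \omega&=\alpha\lambda+\beta
   +\sum_{k=1}^{s_{uv}}\frac{\rho_k}{\lambda-z_k},\\
 s_{uv}&=d_{vu}-1+d_{uv},
\end{split}
\end{equation}
with nonzero \(\alpha,\rho_k\) and distinct \(z_k\). The \(z_k\) are
the finite zeros of \(g_{vu}\) and the poles of \(g_{uv}\).

For any subset \(K\subseteq\{1,\ldots,s_{uv}\}\), put
\begin{equation}\label{eq:exchange}
 \wt g_{uv}=-\sum_{k\in K}\frac{\rho_k}{\lambda-z_k},\qquad
 \wt g_{vu}=\frac1{\omega+\wt g_{uv}}.
\end{equation}
These modules are strictly proper, have orders \(|K|\) and
\(1+s_{uv}-|K|\), and give the same \(\omega\). A \emph{pole exchange}
makes one such choice at every private edge and keeps all other
modules. It preserves \(\Phi\) and the total order. One of the choices
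gives \(G\) itself.

\begin{theorem}\label{thm:main}
Let \(E\) be covered, let the orders \(d_e\ge1\) be arbitrary, and let
\(G\in\mathcal S\) be generic. Every compatible strictly proper
network, with any edges and module orders, has total order at least
\(N\). Those of total order \(N\) are exactly the pole exchanges of
\(G\). Their number is
\[
 \prod_{u\to v\text{ private}}2^{\,d_{vu}-1+d_{uv}}.
\]
In particular, if no edge is private, \(G\) is the only compatible
strictly proper network of least total order.
\end{theorem}

\begin{proof}
We first place a competitor on a branch, then reduce the private edges
to order one, and finally distribute the poles.

\emph{The order bound:}
There are finitely many strictly proper families with \(\wt N\le N\),
so Lemma~\ref{lem:branch} applies to all of them at once. Let
\(\wt G\) be compatible with \(G\) and have total order at most \(N\).
Place it in the family given by its nonzero modules and their orders.
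Then \(\wt G=\psi(G)\) for a branch \(\psi\).

By Lemma~\ref{lem:injective} and the chain rule, the derivative of
\(\psi\) is injective. Hence \(2N\le2\wt N\). It follows that
\(\wt N=N\) and that \(\psi\) is invertible near \(G\). No row or
column of \(\Phi(G)\) is zero, since \(E\) is covered and \(G\) is
generic. The same is true of \(\Phi(\wt G)\), so \(\wt E\) is covered.

\emph{Reduction to order one:}
Let \(R\) be the pole exchange that takes
\(K=\{1,\ldots,s_{uv}\}\) at every private edge. It is computed by
polynomial division, so it is rational in the coefficients. It maps
into a covered family of total order \(N\) whose private edges have
order one. By the argument just given, \(R\) is locally an invertible
branch at generic points. Define \(\wt R\) in the same way for the
second family.

Proposition~\ref{prop:rigid}, applied locally to
\(\wt R\circ\psi\circ R^{-1}\), gives \(\wt R\circ\psi=R\) on a
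nonempty open set. The only edges that \(R\) and \(\wt R\) can add are
return edges, so \(E\) and \(\wt E\) have the same private edges. On
this open set, all modules outside the private edges and their
reverses agree, and every private edge satisfies
\[
 g_{vu}(1-\wt g_{vu}\wt g_{uv})=\wt g_{vu}(1-g_{vu}g_{uv}).
\]
These identities extend to the whole domain of \(\psi\), including the
original pair. Hence \(1/\wt g_{vu}-\wt g_{uv}=\omega\).

\emph{Distributing the poles:}
The function \(1/\wt g_{vu}=\omega+\wt g_{uv}\) has a simple pole at
infinity. The order of \(\wt g_{vu}\) is thus one plus the number of
finite poles of this function, counted with multiplicity. Every
\(z_k\) is a pole of \(1/\wt g_{vu}\) or of \(\wt g_{uv}\). The two
module orders therefore sum to at least
\(1+s_{uv}=d_{vu}+d_{uv}\). Since \(\wt N=N\), equality holds at every
private edge. So each \(z_k\) is a pole of exactly one of the two
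functions, and they have no other finite poles. This is
\eqref{eq:exchange}. Different subsets give different networks, which
proves the count.
\end{proof}

\begin{theorem}\label{thm:graph}
Suppose every node lies on an edge of \(E\). The strictly proper
family \(\mathcal S\) is generically globally identifiable if and only
if
\begin{enumerate}
\item \(E\) is covered, and
\item every private edge whose reverse belongs to \(E\) has order one.
\end{enumerate}
If \(E\) is covered, a generic member is compatible with exactly
\begin{equation}\label{eq:number}
 \prod_{u\to v\text{ private}}\binom{d_{vu}-1+d_{uv}}{d_{uv}}
\end{equation}
members of \(\mathcal S\), including itself. Otherwise it is
compatible with infinitely many. The same two conditions characterize
generic global identifiability for real coefficients.
\end{theorem}

\begin{proof}
If a node is neither excited nor measured, multiply its incoming
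modules by any \(\kappa\ne0\) and divide its outgoing modules by
\(\kappa\). This preserves \(\Phi\), as in \cite{BGH19}. If a node
cannot be reached from \(\mathcal B\) or cannot reach \(\mathcal C\),
its edges do not affect \(\Phi\). Both cases give a continuum of
solutions, also for real coefficients.

Now let \(E\) be covered. Every member of \(\mathcal S\) has total
order at most \(N\). By Theorem~\ref{thm:main}, the compatible members
are the pole exchanges with \(|K|=d_{uv}\) at every private edge. This
gives \eqref{eq:number}. A factor equals one exactly when \(d_{uv}=0\)
or \(d_{vu}=1\). If a factor exceeds one, consider the real
coefficients for which the corresponding \(z_k\) are real and
distinct. They contain an open set on which \eqref{eq:exchange} gives
a second real solution.
\end{proof}

The conditions can be checked by two graph searches and a count of
the edges at each node. The competitors in both theorems may be
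complex or unstable. The uniqueness conclusions therefore also hold
for almost every real stable network in \(\mathcal S\).

\subsection{An explicit pair}

Take two nodes, with node 1 only excited and node 2 only measured.
Let \(d_{21}=2\) and \(d_{12}=1\). The edge \(1\to2\) is private, and
\eqref{eq:number} equals two. The two choices of sign in
\[
 g_{21}=\frac{\lambda\mp1/2}{\lambda^2\mp\lambda/2+1/8},\qquad
 g_{12}=-\frac{1/8}{\lambda\pm1/2}
\]
both give
\[
 \omega=\lambda+\frac{1/8}{\lambda-1/2}+\frac{1/8}{\lambda+1/2},
 \quad \Phi=\frac{\lambda^2-1/4}{\lambda^3}.
\]
All poles of the modules and of \(\Phi\) lie inside the unit circle.

\subsection{Networks without private edges}

Take the complete directed graph on \(n\ge3\) nodes. Excite one node
and measure the others. At one frequency there are \(n(n-1)\) unknowns
and only \(n-1\) equations. However, the graph is covered and has no
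private edge. For generic strictly proper modules, choosing the least
total order recovers every edge, every order, and every module from
these \(n-1\) transfer functions.

The six-node and twelve-node graphs of \cite{H26a} and the two
six-node graphs of \cite{H26b} are also covered. In each of them,
every unmeasured node has at least two outgoing edges. For a generic
member of \(\mathcal S\), any second rational solution therefore has
larger total order or fails to be strictly proper. The explicit
strictly proper pair in \cite[Sec.~IV]{H26b} has equal orders, and its
modules share poles. It shows that the exceptional set in
Theorem~\ref{thm:main} cannot be omitted.

\section{Proper Modules and Conclusions}\label{sec:conclusion}

\subsection{The rank test at prescribed orders}

\begin{theorem}\label{thm:local}
Suppose \(E\) is generically locally identifiable at one frequency.
Then, for all orders \(d_e\ge1\), both \(\mathcal S\) and
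\(\mathcal P\) are generically globally identifiable.
\end{theorem}

\begin{proof}
Discard any nodes that lie on no edge. Then \(E\) is covered, because
the continuous ambiguities in the proof of Theorem~\ref{thm:graph}
also occur at one frequency. Put \(\bar c_i=CT\one_i\) and
\(\bar b_j=\one_j^TTB\), as functions of \(\theta\). The matrices
\begin{equation}\label{eq:jac}
 \partial\Phi/\partial\theta_{ij}=\bar c_i\bar b_j,
 \qquad(i,j)\in E,
\end{equation}
are linearly independent for generic \(\theta\). Write \(\parallel\)
for proportionality. If \(E\) contains both \((i,j)\) and \((j,i)\),
it follows that
\begin{equation}\label{eq:parallel}
 \bar c_i\parallel\bar c_j\quad\text{and}\quad
 \bar b_i\parallel\bar b_j
\end{equation}
cannot both hold.

\emph{Strictly proper modules:}
Both relations hold at the two ends of a private edge. So no private
edge has its reverse in \(E\), and Theorem~\ref{thm:graph} applies.

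\emph{Proper modules:}
For generic \(G\in\mathcal P\), the matrices \eqref{eq:jac} are
independent at \(\theta=G(\lambda)\) for all but finitely many
\(\lambda\). Hence \(D_G\) is injective on all rational matrices
supported on \(E\). By Lemma~\ref{lem:branch}, any compatible member
of \(\mathcal P\) is the value of a branch \(\psi\). The chain rule
makes \(\psi\) locally invertible, so Lemma~\ref{lem:static} applies.

Generically \(Q_e(G(\infty))\ne0\), and coprimeness in
\eqref{eq:hats} gives
\[
 d_e=\textstyle\sum_fk_{ef}d_f.
\]
No row or column of \((k_{ef})\) is zero, and all \(d_f\) are
positive. Summing over \(e\) shows that \((k_{ef})\) is a permutation
matrix. Thus each \(\sigma_e\) depends on a single variable
\(\theta_f\). By \eqref{eq:euler}, the linear functions \(t_e\) and
\(t_f\) are proportional. Either \(f=e\) and
\(\sigma_e=\kappa_e\theta_e\), or \(f\) is the reverse of \(e\).

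In the second case the permutation exchanges two edges \((i,j)\) and
\((j,i)\). Differentiating \(\Phi(\sigma(\theta))=\Phi(\theta)\) gives
\[
 \bar c_i(\sigma(\theta))\parallel\bar c_j(\theta),\qquad
 \bar b_i(\sigma(\theta))\parallel\bar b_j(\theta),
\]
and the same with \(i\) and \(j\) exchanged. For an excited node,
\(\bar c\) is a column of \(\Phi\) and is unchanged by \(\sigma\).
So the first relation in \eqref{eq:parallel} holds if \(i\) or \(j\)
is excited. Likewise, the second holds if \(i\) or \(j\) is measured.
Hence both nodes lie in \(U\) or both lie in \(V\). By duality assume
that they lie in \(U\).

Then \(\bar c_i=\sum_k\theta_{ki}\bar c_k\), summed over the edges
\(i\to k\). These \(\bar c_k\) are independent by \eqref{eq:jac}.
Since \(\bar c_i\parallel\bar c_j\), the only edge leaving \(i\) is
\(i\to j\). Similarly, the only edge leaving \(j\) is \(j\to i\).
Neither node can reach a measured node, a contradiction.

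Therefore \(\sigma_e=\kappa_e\theta_e\) for every \(e\), and
Lemma~\ref{lem:scale} gives \(\psi(G)=G\).
\end{proof}

If all orders are zero, the proper family consists of constants, and
the conclusion fails by \cite{H26a}. One free pole on every edge is
enough to restore it.

\subsection{The graph condition needs strict properness}

Fix a common order \(d\ge1\) and put \(k=2d+1\). Let
\(W=\{1,2\}\), \(U=\{u_1,\ldots,u_k\}\), and
\(V=\{v_1,\ldots,v_k\}\). Take all edges
\[
 1\to v_a,\qquad v_a\to u_b,\qquad u_b\to2.
\]
This edge set is covered and has no cross edges, so \(\mathcal S\) is
generically globally identifiable. The middle modules occur in only
one entry of the transfer matrix,
\[
 \Phi_{21}=\sum_{a,b}g_{2u_b}\,g_{u_bv_a}\,g_{v_a1}.
\]
For generic \(G\in\mathcal P\), the \(k^2\) products
\(g_{2u_b}g_{v_a1}\) are proper and have simple poles among \(2kd\)
points. They lie in a space of dimension \(2kd+1<k^2\) and are
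therefore linearly dependent. Adding any multiple of the coefficients
of a dependence to the middle modules preserves their orders and
\(\Phi\). Thus a generic member of \(\mathcal P\) has infinitely many
compatible members.

\subsection{Conclusions}

For generic strictly proper modules on a covered graph, the transfer
matrix and the least total order determine the network up to pole
exchanges at private edges. Theorem~\ref{thm:local} gives a sufficient
condition for proper modules, and an exact condition for them remains
open. The proofs use independent free denominators, so they do not
cover finite impulse responses or modules constrained to share poles.
They concern exact transfer matrices and provide neither an efficient
recovery algorithm nor a bound on sensitivity to noise.

\end{document}
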